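\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\yl}{\underline y}
\newcommand{\yh}{\overline y}
\newcommand{\one}{\mathbf 1}

\title{\Large\textbf{Optimal Hybrid Tax Enforcement among Cutoff Policies:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tax authorities target audits with data that firms can falsify. How much machinery does it take to find the best response? H\"am\"al\"ainen, Ferraz, and Castillo Ramos (2026) characterize optimal enforcement through a global verification frontier, starting from cutoff reporting: in each data class, firms declare true profits up to a cutoff and bunch there above it. I give a shorter proof of their characterization, valid among all policies that induce such reporting. An imitation argument yields the frontier. One accounting identity then yields the allocation rules for both a decreasing and an increasing enforcement index. I also construct the budget multiplier, which the original proof takes as given. The premise of cutoff reporting cannot be dropped: in a smooth example with a decreasing index, a policy with light audits outperforms every cutoff policy.

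\medskip
\textbf{Keywords:} \emph{Tax audits, Manipulable data, Verification frontier, Cutoff policy.}
\textbf{JEL-codes:} D82, H26.
\end{abstract}

\section{Introduction}

A tax return describes the firm as well as its profit. The description helps the authority decide whom to audit. It also lets a firm in a closely watched class pose as a member of a neglected one.

\citet{hfc}, henceforth HFC, study an authority that meets this problem with two instruments, expensive profit audits and cheap data audits. Their main theorem is the characterization formed by their Lemma~1 and Propositions~1--3. All reports below a common \emph{verification frontier} are checked, by profit audits up to a class-specific cutoff and by data audits from there on. If the \emph{enforcement index} of a class falls with profit, its cutoff is either the one picked by the index or the frontier itself. If the index rises, the class is either exempt from profit audits or audited up to the frontier. Explicit inequalities decide between the alternatives, and an interior frontier satisfies a first-order condition.

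This paper gives a simpler proof. It keeps the premise on which HFC's statements rest, namely that profit reports follow class-specific cutoffs, and it optimizes over all policies with that property. It makes three simplifications.

First, the form of the policy comes from asking which reports a firm could copy. This shows that the hybrid policy is the cheapest way to obtain given cutoffs. It also shows that every policy under which no penalties are paid has cutoffs, so the monotonicity and envelope arguments in HFC's Appendix~A.1.2 are not needed.

Second, the two margins of enforcement are one calculation. The value of a cutoff is the area under the net index, plus a refund if the cutoff reaches the frontier. Both allocation rules can be read off this identity. The extensive-margin inequality is just the intensive-margin inequality at the lowest cutoff.

Third, the frontier condition reduces to the definition of the budget multiplier. I define the multiplier as the revenue per unit of spending obtained by stretching all cutoffs together. An exchange argument shows that this price guides almost every class, a fact that HFC take for granted. The condition for an interior frontier then needs neither their monotone index nor their assumption that the set of data-verified classes is locally constant.

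One might read HFC's theorem more broadly, as saying that a hybrid policy is optimal among \emph{all} audit policies. I do not prove that statement, because it is false. Proposition~\ref{prop:partial} gives a counterexample within their assumptions.

\subsection*{Illustrative example}

Take a class with profits uniform on $[0,1]$ and tax $T(y)=y$, so that its index is $1-y$. Suppose that, valued at the shadow price of the budget, covering a firm costs $0.8$ with profit audits and $0.1$ with data audits. Upgrading a firm from data to profit audits costs $0.7$, so the index suggests the cutoff $0.3$. Table~\ref{tab:groups} lists what changes if the cutoff moves to a higher frontier $\hat y$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
True profit & Cutoff $0.3$ & Cutoff $\hat y$ & Change in value per firm\\
\midrule
$y<0.3$ & Profit audit & Profit audit & $0$\\
$0.3\le y<\hat y$ & Data audit & Profit audit & $(1-y)-0.7$\\
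$y\ge\hat y$ & Data audit & No audit & $0.1$\\
\bottomrule
\end{tabular}
\caption{Moving a cutoff to the frontier.}
\label{tab:groups}
\end{table}

With $\hat y=0.5$, the second row loses $0.02$ in total and the third saves $0.05$, so the move pays. With $\hat y=0.7$, the loss is $0.08$ and the saving is $0.03$, so it does not. The general allocation rules compare the same two rows.

\bigskip

Section~\ref{sec:model} states the model, and Section~\ref{sec:eq} derives the characterization. Section~\ref{sec:partial} contains the counterexample. Section~\ref{sec:lit} credits earlier work, and Section~\ref{sec:con} concludes. Proofs of the propositions are in the Appendix.

\section{Model}\label{sec:model}

The model is HFC's, with its regularity conditions spelled out.

\paragraph{Firms.}
There is a unit mass of risk-neutral firms. Each privately knows its profit $y$ and its data class $d$. Types have a density that is continuous on $S=[\yl,\yh]\times[\underline d,\overline d]$ and positive in its interior.\footnote{The proofs also cover $\yh=\infty$ if expected tax and the frontier are finite. The only change is to use $\varphi(y)=y-\yl$ in the proof of Proposition~\ref{prop:frontier}.} Write $H_D,h_D$ for the distribution and density of classes, and $H(\cdot\mid d),h(\cdot\mid d)$ for those of profits in class $d$.

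\paragraph{Reports.}
A firm files a report $(x,c)\in S$ with $x\le y$ and pays the tax $T(x)$.\footnote{The restriction $x\le y$ rules out rewards for overstating profit. It never binds when audit probabilities are at most $1/\pi$, as they are in every policy constructed below.} The schedule $T$ is continuously differentiable, with $T'>0$ on $(\yl,\yh)$. A firm with $x<y$ is an \emph{evader}.

\paragraph{Audits.}
The authority (the IRS) commits to a probability $\alpha_Y(x,c)$ of a profit audit and a probability $\alpha_D(x,c)$ of a data audit, with $\alpha_Y\alpha_D=0$. The audits cost $\rho_Y$ and $\rho_D$, where $0<\rho_D<\rho_Y$. A data audit that uncovers a false class leads to a profit audit. No result below depends on whether this follow-up is charged to the budget.

\paragraph{A firm's problem.}
Evasion is detected with probability $p=\alpha_Y(x,c)+\alpha_D(x,c)\one_{\{c\ne d\}}$, and the penalty is $\pi>1$ times the evaded tax. The firm therefore maximizes its gain over truthful reporting,
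\begin{equation}\label{eq:gain}
(1-\pi p)\bigl(T(y)-T(x)\bigr).
\end{equation}
It misstates profit or class only if that misstatement is strictly profitable. I consider measurable policies that admit a measurable optimal reporting strategy.

\paragraph{The IRS' problem.}
The IRS minimizes the expected tax gap. Equivalently, it maximizes expected declared tax $R$. Expected audit spending $\rho$ may not exceed $B$, where $0<B<\rho_Y/\pi$.

\paragraph{Cutoff and hybrid policies.}
A \emph{cutoff policy} is any policy under which firms declare $x=\min\{y,y'(d)\}$ for some schedule $y'$. The definition places no further restriction on audit probabilities or data reports. Given a measurable schedule $y'$ and a frontier $\hat y\ge\sup_d y'(d)$, the \emph{hybrid policy} $(y',\hat y)$ is
\[
\alpha_Y(x,c)=\frac1\pi\one_{\{x<y'(c)\}},\qquad
\alpha_D(x,c)=\frac1\pi\one_{\{y'(c)\le x<\hat y\}}.
\]

\section{Equilibrium--Cutoff reporting with strategic data}\label{sec:eq}

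The first result reduces cutoff policies to hybrid policies.

\begin{lemma}[Global verification frontier]\label{lem:frontier}
\leavevmode
\begin{enumerate}
\item[(a)] A policy under which no firm pays a penalty in equilibrium is a cutoff policy. This includes every policy with probabilities in $\{0,1/\pi\}$.
\item[(b)] A cutoff policy verifies every report with $x<\sup_d y'(d)$ with probability at least $1/\pi$.
\item[(c)] The hybrid policy $(y',\hat y)$ induces $x=\min\{y,y'(d)\}$ and $c=d$. If $\hat y=\sup_d y'(d)$, no policy induces these profit reports at a lower cost.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An evader faces $p=0$, and so does any classmate who copies its report. Hence all evaders in class $d$ declare the same profit. Call it $y'(d)$, and set $y'(d)=\yh$ if there are none. A firm with $y>y'(d)$ gains by copying, so it evades. A firm with $y\le y'(d)$ cannot be an evader. If all probabilities are $0$ or $1/\pi$, a positive gain in \eqref{eq:gain} requires $p=0$, so no penalty is paid.

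(b) If $x<y'(d)$, class $d$ contains a truthful firm with profit above $x$. It does not gain from any report $(x,c)$, so \eqref{eq:gain} gives
\begin{equation}\label{eq:necessary}
\alpha_Y(x,d)\ge\frac1\pi,\qquad
\alpha_Y(x,c)+\alpha_D(x,c)\ge\frac1\pi\quad\text{for all }c.
\end{equation}

(c) A firm of class $d$ that declares $x<y'(d)$ faces $p=1/\pi$ whichever class it names, and gains nothing. If $y\ge y'(d)$, the report $(y'(d),d)$ carries no risk and has the lowest tax among the remaining reports. This gives the stated behavior.

Now take any policy with the same profit reports. Firms below their cutoff report truthfully, and by \eqref{eq:necessary} each costs at least $\rho_Y/\pi$. The others declare $y'(d)$. If $y'(d)<\hat y=\sup y'$, each of them costs at least $\rho_D/\pi$ by (b). The hybrid policy spends exactly these amounts and nothing else.
\end{proof}

Thus, an optimum among cutoff policies can be taken to be hybrid. It remains to choose the cutoffs. Define the enforcement index
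\[
I(y\mid d)=T'(y)\,\frac{1-H(y\mid d)}{h(y\mid d)},
\]
which is continuous in the interior of $S$. Fix $\hat y>\yl$, and give class $d$ the cutoff $q\le\hat y$. For $y<q$, the slice $T'(y)\,dy$ of tax is paid by all firms above $y$. Declared tax per firm is therefore
\[
R_d(q)=T(\yl)+\int_{\yl}^{q}I(y\mid d)\,h(y\mid d)\,dy .
\]
To count costs, charge every firm a data audit and upgrade those below $q$ to a profit audit. If $q=\hat y$, refund the data audits of the rest:
\[
\pi C_d(q)=\rho_D+(\rho_Y-\rho_D)H(q\mid d)-\rho_D\bigl[1-H(\hat y\mid d)\bigr]\one_{\{q=\hat y\}} .
\]
Let $\lambda>0$ be a price for the budget, and put $\sigma=\lambda(\rho_Y-\rho_D)/\pi$. Up to a constant, $R_d(q)-\lambda C_d(q)$ equals
\begin{equation}\label{eq:identity}
W_d(q)=
\underbrace{\int_{\yl}^{q}\bigl[I(y\mid d)-\sigma\bigr]h(y\mid d)\,dy}_{\text{area}}
+\underbrace{\frac{\lambda\rho_D}{\pi}\bigl[1-H(\hat y\mid d)\bigr]\one_{\{q=\hat y\}}}_{\text{refund}} .
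\end{equation}
As in HFC, one cutoff is \emph{preferred} to another if its value $W_d$ is at least as high. A \emph{best} cutoff maximizes $W_d$ on $[\yl,\hat y]$. Propositions~\ref{prop:int} and~\ref{prop:ext} hold for every $\lambda>0$ and every $\hat y>\yl$. Proposition~\ref{prop:frontier} connects best cutoffs to the IRS' problem.

\subsection{Intensive-margin enforcement}

With a falling index, the area has a single peak. Only the refund can pull the cutoff away from it.

\begin{proposition}[Intensive margin]\label{prop:int}
Let $I(\cdot\mid d)$ be strictly decreasing on $(\yl,\hat y)$, and let $q$ be the point where it crosses $\sigma$. Set $q=\yl$ if it stays below $\sigma$ and $q=\hat y$ if it stays above. Then every best cutoff is $q$ or $\hat y$. If $q<\hat y$, the frontier is preferred to $q$ exactly when
\begin{equation}\label{eq:compare}
\int_q^{\hat y}\bigl[\sigma-I(y\mid d)\bigr]h(y\mid d)\,dy
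\le\frac{\lambda\rho_D}{\pi}\bigl[1-H(\hat y\mid d)\bigr].
\end{equation}
\end{proposition}

The next result supplies the price and the condition on the frontier. HFC state part (ii) for the intensive margin, but it holds for an index of any shape.

\begin{proposition}[Shadow price and frontier]\label{prop:frontier}
Let the hybrid policy $(y',\hat y)$ be optimal among cutoff policies, and let $\mathcal D=\{d:y'(d)<\hat y\}$. Then $\hat y>\yl$, and there is a price $\lambda>0$ such that
\begin{enumerate}
\item[(i)] $y'(d)$ is a best cutoff for almost every $d$;
\item[(ii)] if $\hat y<\yh$, then
\[
\int_{\mathcal D^c}\Bigl[I(\hat y\mid d)-\frac{\lambda\rho_Y}{\pi}\Bigr]h(\hat y\mid d)\,dH_D(d)=0 .
\]
\end{enumerate}
\end{proposition}

\subsection{Extensive-margin enforcement}

With a rising index, the area is largest at an endpoint. The choice between the endpoints depends on the average index below the frontier,
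\[
\bar I(d;\hat y)=\frac{1}{H(\hat y\mid d)}\int_{\yl}^{\hat y}I(y\mid d)\,h(y\mid d)\,dy .
\]

\begin{proposition}[Extensive margin]\label{prop:ext}
Let $I(\cdot\mid d)$ be strictly increasing on $(\yl,\hat y)$. Then every best cutoff is $\yl$ or $\hat y$. The frontier is preferred to $\yl$ exactly when
\[
\bar I(d;\hat y)\ge\frac{\lambda}{\pi}\Bigl[\rho_Y-\frac{\rho_D}{H(\hat y\mid d)}\Bigr].
\]
\end{proposition}

Monotonicity is needed only below the frontier. This matters on a bounded support, where the index vanishes at $\yh$ whenever $h(\yh\mid d)>0$.

Lemma~\ref{lem:frontier} and Propositions~\ref{prop:int}--\ref{prop:ext} contain HFC's results with the same numbers. In particular, they describe any solution of the unrestricted IRS problem that has cutoff reporting.

\section{Value of partial audits}\label{sec:partial}

Does the IRS lose anything by confining itself to cutoff policies? In their truthful-data benchmark, HFC set every probability below $1/\pi$ to zero because it does not deter evasion (their Appendix~A.1.2). They then carry the resulting cutoffs over to strategic data. However, an audit that is too light to produce the truth can still move an evader from a low false report to a higher one.

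\begin{proposition}[Cutoff policies can be suboptimal]\label{prop:partial}
Let $S=[0,1]^2$, with density $1+0.9(2y-1)(2d-1)$. Let $T(y)=y$, $\pi=\rho_Y=2$, $\rho_D=0.06$, and $B=0.008$. The index is continuous and strictly decreasing in every class. Every affordable cutoff policy has $R\le0.008$. The policy
\[
\alpha_Y(x,c)=0.05\cdot\one_{\{x<0.02,\ c\ge1/2\}},\qquad
\alpha_D(x,c)=0.05\cdot\one_{\{x<0.02,\ c<1/2\}}
\]
is affordable, induces truthful data reports, and has $R=0.00872$.
\end{proposition}

Under a hybrid policy, treating a class leniently costs at least $\rho_D/\pi$ per firm, however small the concession. A small budget cannot pay this fixed cost for many classes. Light profit audits, in contrast, need only equally light data audits to protect them, so targeting becomes affordable. Penalties are not counted in $R$, so the comparison uses HFC's own objective.

\section{Literature}\label{sec:lit}

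The closest work is \citet{hfc}. The model, the verification frontier, and the conditions in Propositions~\ref{prop:int}--\ref{prop:ext} are theirs. So are the joint deviation behind Lemma~\ref{lem:frontier}(b) and the observation that costs drop when a cutoff reaches the frontier. Identity~\eqref{eq:identity} rearranges their class Lagrangian, which they differentiate and compare separately for each margin. I know of no other proof of their characterization. The contributions here are the shorter route, the construction of the multiplier, the weaker hypotheses in Proposition~\ref{prop:frontier}, and the counterexample.

Cutoff audits go back to \citet{rw}. \citet{scotchmer} and \citet{mp} let audits depend on classes or signals that taxpayers cannot manipulate. The enforcement index comes from \citet{ss}. Their revenue-maximizing policy can divide reports into three groups, so the idea that an intermediate audit probability may be useful is also theirs. In Proposition~\ref{prop:partial}, that usefulness stems from the fixed cost of data verification. Audits of manipulable features in classification problems are studied by \citet{edv} and \citet{ef}.

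The techniques are standard. The copying argument is the usual reasoning behind the taxation principle. The exchange in the proof of Proposition~\ref{prop:frontier} is a needle variation in the style of \citet{pontryagin}. No result from any of these works is used in the proofs.

\section{Conclusion}\label{sec:con}

What drives the structure of hybrid enforcement? Among cutoff policies, two facts suffice. Firms can copy reports, which forces verification up to a common frontier. A class that reaches the frontier needs no data audits, which adds a refund to the usual area under the enforcement index. Outside this class of policies, light audits can do strictly better. I leave open the form of the unrestricted optimum.

\appendix
\section*{Appendix}

\section{Proofs of the characterization}

\begin{proof}[Proof of Propositions~\ref{prop:int} and~\ref{prop:ext}]
If the index decreases, the area in \eqref{eq:identity} strictly rises up to $q$ and strictly falls after it. If the index increases, the area strictly falls and then strictly rises, with either phase possibly empty, so it is largest only at an endpoint. The refund is nonnegative and is paid only at $\hat y$. This leaves the stated candidates.

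For any $q<\hat y$, the inequality $W_d(\hat y)\ge W_d(q)$ is \eqref{eq:compare}. Setting $q=\yl$ and dividing by $H(\hat y\mid d)$ gives the inequality in Proposition~\ref{prop:ext}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frontier}]
A common cutoff slightly above $\yl$ is affordable and collects more than $T(\yl)$. Hence $y'(d)>\yl$ for a positive mass of classes, and $\hat y>\yl$. Assume for now that a positive mass of classes has $\yl<y'(d)<\yh$. This is automatic if $\hat y<\yh$, and the last step covers $\hat y=\yh$.

\emph{The price.} Let $\varphi(y)=(y-\yl)(\yh-y)$. For small $|t|$, the map $y\mapsto y+t\varphi(y)$ is an increasing bijection of $[\yl,\yh]$. Apply this stretch to the frontier and to all cutoffs, and call the new cutoffs $q_t(d)$. The set $\mathcal D$ does not change, so revenue and spending have the derivatives
\begin{align*}
\dot R(t)&=\int\varphi(y'(d))\,I(q_t(d)\mid d)\,h(q_t(d)\mid d)\,dH_D(d),\\
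\dot\rho(t)&=\int\varphi(y'(d))\,\frac{\rho_Y-\rho_D\one_{\{d\in\mathcal D\}}}{\pi}\,h(q_t(d)\mid d)\,dH_D(d),
\end{align*}
where $Ih$ stands for $T'(1-H)$. The integrands are continuous in $t$. Uniformly over schedules, they are bounded by a multiple of the $H_D$-integrable function $1+1/h_D(d)$. Both derivatives are positive at zero. Define $\lambda=\dot R(0)/\dot\rho(0)$.

\emph{Part (i).} Since $W_d$ is continuous below $\hat y$, a cutoff that is not best is beaten by $\hat y$ or by a rational cutoff. If (i) fails, one such cutoff therefore raises $W_d$ by at least some $\delta>0$ on a set of positive mass. Assign it to a subset of mass $\varepsilon$.

This raises $R-\lambda\rho$ by at least $\delta\varepsilon$ and changes $\rho$ by $O(\varepsilon)$. By the bound above, it changes the functions $\dot R$ and $\dot\rho$ by $o(1)$, uniformly in $t$, as $\varepsilon\to0$. Because $\dot\rho(0)>0$, a stretch of size $O(\varepsilon)$ restores the original spending. Along this stretch $\dot R-\lambda\dot\rho=o(1)$, so it changes $R-\lambda\rho$ by only $o(\varepsilon)$. For small $\varepsilon$, revenue has risen at unchanged cost, a contradiction.

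\emph{Part (ii).} The definition of $\lambda$ says that $\dot R(0)-\lambda\dot\rho(0)=0$. Classes in $\mathcal D$ contribute nothing to this expression: by (i), almost every one has either $y'(d)=\yl$, where $\varphi=0$, or an interior best cutoff, where $I=\sigma$. What remains is $\varphi(\hat y)>0$ times the integral in (ii).

\emph{The boundary case.} It remains to rule out that $\hat y=\yh$ and almost every cutoff is $\yl$ or $\yh$. Both groups would have positive mass, the first because $B<\rho_Y/\pi$. Fix $y_0\in(\yl,\yh)$. For some $\delta>0$, a positive mass of classes in the first group has $R_d(y_0)\ge T(\yl)+\delta$.

Cap the frontier and all cutoffs at $z\in(y_0,\yh)$. This releases a mass $m>0$ of firms from profit audits, with $m\to0$ as $z\to\yh$. It saves $m\rho_Y/\pi$ and loses at most $m[T(\yh)-T(z)]$. The saving pays for raising a mass $m$ of the selected classes to the cutoff $y_0$, which gains at least $\delta m$. For $z$ near $\yh$, this contradicts optimality.
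\end{proof}

\section{Proof of the counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:partial}]
Both marginals are uniform, so $h(y\mid d)$ equals the joint density. It is linear in $y$ and lies in $[0.1,1.9]$. Hence $1-H(y\mid d)=(1-y)[h(y\mid d)+h(1\mid d)]/2$, and
\[
\frac{\partial I(y\mid d)}{\partial y}=-\frac12\Bigl[1+\frac{h(1\mid d)^2}{h(y\mid d)^2}\Bigr]<0 .
\]

\emph{Cutoff policies.} By Lemma~\ref{lem:frontier}, it suffices to consider hybrid policies. A class costs at least $\rho_D/\pi=0.03$ per firm if its cutoff is below the frontier, and $H(\hat y\mid d)$ otherwise. If $\hat y>B$, both amounts exceed $H(B\mid d)$, because $H(B\mid d)\le1.9B<0.03$. Spending then exceeds $\int H(B\mid d)\,dH_D(d)=B$. An affordable policy therefore has $R\le\hat y\le B=0.008$.

\emph{The partial-audit policy.} A firm with $d<1/2$ reports $(0,d)$ and pays nothing. A firm with $d\ge1/2$ that declares $x<0.02$ pays $x+0.1(y-x)$ in expectation, whichever class it names. This is smallest at $x=0$. A declaration $x\ge0.02$ costs $x$. The firm thus names its true class, and it declares $0$ if $y<0.2$ and $0.02$ if $y>0.2$.

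The mass of firms with $d\ge1/2$ and $y<0.2$ is $0.1+0.9\cdot\frac14\cdot(0.04-0.2)=0.064$. Consequently,
\begin{align*}
\rho&=2\cdot0.05\cdot0.064+0.06\cdot0.05\cdot0.5=0.0079<B,\\
R&=0.02\cdot(0.5-0.064)=0.00872.\qedhere
\end{align*}
\end{proof}

\end{document}
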